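\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ba}{{\bs a}}\newcommand{\bb}{{\bs b}}\newcommand{\bh}{{\bs h}}
\newcommand{\bu}{{\bs u}}\newcommand{\bv}{{\bs v}}\newcommand{\bx}{{\bs x}}
\newcommand{\bA}{{\bs A}}\newcommand{\bB}{{\bs B}}\newcommand{\bE}{{\bs E}}
\newcommand{\bI}{{\bs I}}\newcommand{\bJ}{{\bs J}}\newcommand{\bQ}{{\bs Q}}
\newcommand{\bS}{{\bs S}}\newcommand{\bU}{{\bs U}}\newcommand{\bW}{{\bs W}}
\newcommand{\bY}{{\bs Y}}\newcommand{\bZ}{{\bs Z}}\newcommand{\bxi}{{\bs\xi}}
\newcommand{\bSigma}{{\bs\Sigma}}\newcommand{\bGamma}{{\bs\Gamma}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}\newcommand{\F}{\mathrm{F}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cS}{\mathcal{S}}
\theoremstyle{plain}
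\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}

\title{Counting Dimensions From Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-bit sensing framework of Chi and Fu, each sensor reports which of two random directions carries more of the energy of an $n$-dimensional data stream. If the covariance matrix has rank $r\ll n$, an order of $nr$ such bits is needed before any estimate is even correlated with the principal subspace. This paper asks what fewer bits reveal about the dimension of that subspace. For covariance matrices of rank at most $R$ and condition number at most $\kappa$, we determine the best factor within which the rank can be estimated from $m$ bits. The factor is a step function of $m$. It drops at the orders $m=nR^{1-2/k}$, $k=2,3,\ldots$, and is asymptotically constant between them, so that multiplying the number of sensors by a power of $R$ may bring no gain. The height of each step is the value of a moment problem, and for even $k$ it equals $(1+\rho^k)/(1-\rho^k)$ with $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It is attained by an estimator built from traces of products of surrogate matrices, which tolerates random bit flips of unknown probability. The matching lower bound applies to all estimators, loses no logarithmic factor, and holds once $R$ exceeds a power of $\log n$.
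\end{abstract}

\section{Introduction}
A network of inexpensive sensors can learn the low-dimensional structure of a data stream while transmitting very little of it. In the framework of Chi and Fu \cite{chifu}, the samples lie in $\mathbb{C}^n$ and have a covariance matrix $\bSigma$ of rank $r$. Each sensor measures the average energy along two Gaussian directions and sends one bit, which names the larger of the two. The fusion center combines the bits into a surrogate matrix and extracts its $r$ leading eigenvectors. The number $r$ plays several roles here:
\begin{itemize}
\item \textbf{Model order:} it is an input of the spectral estimator.
\item \textbf{Network size:} it determines how many sensors are needed, so an estimate is most useful before that many have been deployed.
\item \textbf{Source counting:} in array processing and spectrum sensing it is the number of active sources, which may be all that one wants to know.
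\end{itemize}
The rank is selected in \cite{chifu} by thresholding the eigenvalues of the surrogate matrix. The threshold falls below the signal eigenvalues only when there are at least an order of $nr\log n$ bits, more than the degrees of freedom of the subspace. It is natural to ask whether the fusion center can {\em count} the dimensions before it can {\em find} them, and how accurately.

\subsection{Contributions of this paper}
We answer this question for covariance matrices of rank at most $R$ whose nonzero eigenvalues are within a factor $\kappa$ of each other. Let $m$ be the number of bits. If $m\ll n$, the rank cannot be estimated within any constant factor. If
$$ nR^{1-2/k}\ll m\ll nR^{1-2/(k+1)} $$
for an integer $k\ge2$, then the best factor is a constant $\gamma_k(\kappa)$ that does not depend on where $m$ lies in this range (Theorem~\ref{thm:main}). The constants decrease strictly to one, and
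$$ \gamma_k(\kappa)=\frac{1+\rho^k}{1-\rho^k}\quad\mbox{for even }k,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. $$
For example, when $\kappa=9$, the numbers of bits required for the factors $2$, $1.25$ and $1.05$ are of the orders $n$, $nR^{1/2}$ and $nR^{2/3}$. In particular, every fixed relative accuracy is reached with polynomially fewer bits than the subspace requires.

The reason is that the $k$th moment of the spectrum emerges from the bits at $m\asymp nR^{1-2/k}$. The upper bound follows from a short variance calculation and holds for every $R$. The main work is the converse, which we prove for $R\ge(\log n)^{8k+9}$. It states that two spectra with the same first $k$ moments produce asymptotically the same distribution of bits until the next moment emerges. We join the two spectra by a path and differentiate the expectation of an arbitrary test along it. Two estimates control the derivative. The first is a dimension-free bound on the expected derivative tensors of the test. The second uses the fact that the test sees only signs, and removes terms that would otherwise dominate when the rank is small.

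\subsection{Related work}
Work on one-bit measurements of low-rank matrices, including \cite{chifu,plan,foucart}, has concentrated on recovering the matrix or its range. Lopes \cite{lopes} pointed out the value of estimating the rank before recovery, and estimated the effective rank $\Tr(\bSigma)^2/\|\bSigma\|_\F^2$ from specially designed real-valued measurements. Our first step, $k=2$, rests on the same quantity. Rank testing with designed queries is studied in \cite{balcan}. We are not aware of earlier bounds for rank estimation from one-bit energy comparisons below the recovery threshold.

Li, Nguyen and Woodruff \cite{lnw} and Kong and Valiant \cite{kong} estimate spectral moments by cyclic products of independent observations. The exponent $1-2/k$ appears in their work on bilinear sketches and unquantized samples, and our estimator adapts their idea. The use of Chebyshev polynomials and moment matching for a counting problem follows the treatment of support size by Wu and Yang \cite{wuyang}.

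Moment-matching lower bounds have recently been obtained for quantum spectrum estimation by Fanizza, O'Donnell and Wadhwa \cite{fanizza}, and for linear sketches of Schatten norms by Yang \cite{yang}. The latter is closest to our proof: it also joins two spectra by a moment-preserving path, and controls total variation through Fisher information. However, no bound for unquantized sketches can imply ours. When $R$ is small, the unquantized versions of our measurements determine the rank with far fewer than $n$ sensors, as explained at the end of Section~\ref{sec:lower}.

Finally, a Wishart matrix approaches a Gaussian one when its degrees of freedom exceed the cube of its size \cite{bubeck,jiang}, and Ch\'etelat and Wells \cite{chetelat} found a sequence of further transitions. Brennan, Bresler and Huang \cite{brennan} determined when a subset of the entries is close to Gaussian. Their triangle condition is the analogue of our threshold $nR^{1/3}$. Beyond that threshold we have to compare two non-Gaussian laws, neither of which has an explicit density. We do so with the integration by parts of Malliavin calculus \cite{nualart}, and with the device of spreading a high-order derivative over independent summands, as in \cite{bobkov}.

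\subsection{Organization of this paper and notations}
Section~\ref{sec:model} sets up the problem and defines the constants $\gamma_k$. Section~\ref{sec:upper} gives the estimator and its guarantee. Section~\ref{sec:lower} gives the lower bound and the main theorem, and Section~\ref{sec:concl} lists open questions. The lemmas and propositions are proved in the appendices.

Vectors and matrices are set in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\F$ for the Euclidean norm of the entries of a matrix or tensor. The relation $x\ll y$ means $x/y\to0$ as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on parameters that are held fixed, but never on $n$, $m$, the rank, or a running index.

\section{One-Bit Measurements and Rank Estimation}\label{sec:model}
We use the model of \cite[Section III]{chifu}. Let $\bSigma$ be an $n\times n$ positive semidefinite (PSD) matrix with nonzero eigenvalues $\lambda_1\ge\cdots\ge\lambda_r$, and put $\kappa(\bSigma)=\lambda_1/\lambda_r$. The sketching vectors $\ba_i,\bb_i\sim\mathcal{CN}(\bs0,\bI_n)$, $1\le i\le m$, are independent and known at the fusion center, which receives
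\begin{equation}\label{model}
z_i=\epsilon_i\,\sign\big(\Tr(\bW_i\bSigma)\big),\qquad \bW_i=\ba_i\ba_i^H-\bb_i\bb_i^H .
\end{equation}
The $\epsilon_i$ are independent signs, equal to $-1$ with a fixed probability $p\in[0,1/2)$.

Fix $\kappa>1$, and let $\cS(R,\kappa)$ be the set of PSD matrices with $1\le r\le R$ and $\kappa(\bSigma)\le\kappa$. Some such restriction is needed, since very small eigenvalues change the rank without changing the bits. Given sequences $R=R(n)$ and $m=m(n)$, we call a factor $\gamma\ge1$ {\em achievable} if there are estimators $\widehat r$ such that
$$ \inf_{\bSigma\in\cS(R,\kappa)}\PP\left[\,r/\gamma\le\widehat r\le\gamma r\,\right]\to1\quad\mbox{as }n\to\infty. $$

\subsection{How many bits does the subspace need?}
The following benchmark comes from a standard counting argument, given in Appendix~\ref{app:easy}.
\begin{prop}\label{prop:subspace}
Let $\bSigma$ have fixed eigenvalues and a uniformly distributed matrix of eigenvectors $\bU\in\mathbb{C}^{n\times r}$. Every estimator $\widehat\bU\in\mathbb{C}^{n\times r}$ with orthonormal columns satisfies
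$$ \frac1r\,\E\|\widehat\bU^H\bU\|_\F^2\le C\left(\frac rn+\frac m{nr}\right). $$
\end{prop}
Thus, if $r\ll n$ and $m\ll nr$, any estimate captures a vanishing fraction of the principal subspace.

\subsection{How well do $k$ moments determine the rank?}
Let $\cM_\kappa$ be the set of nonzero finite positive measures supported on $[x_0,\kappa x_0]$ for some $x_0>0$, and write $M_j(\nu)=\int x^jd\nu(x)$. If $\nu$ counts the nonzero eigenvalues of a matrix, then $M_0(\nu)$ is its rank and $M_j(\nu)$ is the trace of its $j$th power. For $k\ge2$ define
\begin{equation}\label{gamma}
\gamma_k=\gamma_k(\kappa)=\sup\left\{\sqrt{\frac{M_0(\nu_1)}{M_0(\nu_0)}}:\ \nu_0,\nu_1\in\cM_\kappa,\ M_j(\nu_0)=M_j(\nu_1)\mbox{ for }1\le j\le k\right\}.
\end{equation}
The two measures may be supported on different intervals. The next proposition is proved in Appendix~\ref{app:gamma}.
\begin{prop}\label{prop:gamma}
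Let $k\ge2$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\begin{enumerate}[(a)]
\item For each $\gamma>\gamma_k$ there is $\delta\in(0,1/3)$ with the following property. If $\nu_0,\nu_1\in\cM_\kappa$ and $|M_j(\nu_1)/M_j(\nu_0)-1|\le3\delta$ for $1\le j\le k$, then $M_0(\nu_1)\le\gamma^2M_0(\nu_0)$.
\item For each $1\le\gamma<\gamma_k$ there are $\kappa'<\kappa$ and finitely supported $\nu_0,\nu_1\in\cM_{\kappa'}$ that have the same moments $M_1,\ldots,M_k$ and satisfy $M_0(\nu_1)>\gamma^2M_0(\nu_0)$.
\item We have $\gamma_k\ge(1+\rho^k)/(1-\rho^k)$, with equality for even $k$. Moreover, $\gamma_2>\gamma_3>\gamma_4>\cdots$.
\end{enumerate}
\end{prop}

\section{Rank Estimator and Performance Guarantees}\label{sec:upper}
\subsection{The moment estimator}
The surrogate matrix of \cite{chifu} is the average of the matrices $z_i\bW_i$, and its expectation is $\bJ=\E[z_i\bW_i]$. In our regime the average is a poor estimate of $\bJ$. Nevertheless, a product of $j$ independent surrogate matrices is an unbiased estimate of $\bJ^j$, and much of the noise cancels in its trace. This leads to Algorithm~\ref{alg}. It does not use $p$, and its last step involves only $k$ numbers.

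\begin{algorithm}[ht]
\caption{Rank Estimation From Bits}\label{alg}
\textbf{Input:} the data \eqref{model}, $\kappa$, $k$, and a factor $\gamma>\gamma_k$, with $\delta$ from Proposition~\ref{prop:gamma}(a).
\begin{algorithmic}[1]
\STATE Form $k$ disjoint groups of $m'=\lfloor m/k\rfloor$ sensors. Let $\bJ^{(j)}$ be the average of $z_i\bW_i$ over the $j$th group.
\STATE Compute $\widehat M_j=\mathrm{Re}\,\Tr(\bJ^{(1)}\cdots\bJ^{(j)})$ for $1\le j\le k$.
\STATE Output $\widehat r=\gamma\cdot\inf\{M_0(\nu):\nu\in\cM_\kappa,\ |\widehat M_j-M_j(\nu)|\le\delta M_j(\nu)\mbox{ for }1\le j\le k\}$, or $\widehat r=1$ if no $\nu$ is feasible.
\end{algorithmic}
\end{algorithm}

\subsection{Sample complexity of the moment estimator}
The algorithm estimates the moments of $\bJ$, which is in general not a multiple of $\bSigma$. It is shown in \cite[Lemma 1]{chifu} that the two matrices have the same range. Our first lemma, proved in Appendix~\ref{app:J}, adds that passing from $\bSigma$ to $\bJ$ never increases the condition number. Hence the distortion costs nothing in the factor.
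\begin{lemma}\label{lem:J}
The matrix $\bJ$ is PSD of rank $r$, with $\kappa(\bJ)\le\kappa(\bSigma)$ and $(1-2p)/\sqrt3\le\|\bJ\|_\F\le\sqrt2$.
\end{lemma}
The second lemma, proved in Appendix~\ref{app:var}, bounds the error of the estimated moments.
\begin{lemma}\label{lem:var}
Let $\bSigma\in\cS(R,\kappa)$, $m\ge k$ and $\eta:=nR^{1-2/k}/((1-2p)^2m)\le1$. Then for $1\le j\le k$,
$$ \E\big|\widehat M_j-\Tr(\bJ^j)\big|^2\le C\eta\,\big(\Tr(\bJ^j)\big)^2, $$
where $C$ depends only on $k$ and $\kappa$.
\end{lemma}
Together they give the guarantee.
\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $\gamma>\gamma_k$. For all $1\le R\le n$, $m\ge k$ and $\bSigma\in\cS(R,\kappa)$, Algorithm~\ref{alg} satisfies
$$ \PP\left[\,r/\gamma\le\widehat r\le\gamma r\,\right]\ge1-\frac{C\,nR^{1-2/k}}{(1-2p)^2\,m}, $$
where $C$ depends only on $k$, $\kappa$ and $\gamma$.
\end{theorem}
\begin{proof}
We may assume $\eta\le1$. By Lemma~\ref{lem:J}, the measure that counts the nonzero eigenvalues of $\bJ$ lies in $\cM_\kappa$ and has mass $r$. By Lemma~\ref{lem:var} and Chebyshev's inequality, it is feasible with probability at least $1-Ck\eta/\delta^2$. On that event its moments are within the factors $1\pm3\delta$ of those of any other feasible measure. By Proposition~\ref{prop:gamma}(a), the infimum in the algorithm lies in $[r/\gamma^2,r]$.
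\end{proof}

\section{Lower Bounds and the Optimal Factor}\label{sec:lower}
\subsection{Spectra that the bits cannot distinguish}\label{sec:indist}
Fix $k\ge2$, $\kappa'<\kappa$, and finitely supported $\nu_0,\nu_1\in\cM_{\kappa'}$ with the same moments $M_1,\ldots,M_k$. A large parameter $N$ sets the order of the rank. We first join discrete versions of $N\nu_0$ and $N\nu_1$ by a path on which $k$ moments are exactly constant. The construction is in Appendix~\ref{app:path}, and a dot denotes $d/ds$.
\begin{lemma}\label{lem:path}
For large $N$ there are at most $CN$ continuous, piecewise smooth weights $\omega_t:[0,1]\to[0,\infty)$ such that:
\begin{enumerate}[(a)]
\item $\omega_t(s)\le C/\sqrt N$ and $\sum_t|\dot\omega_t(s)|\le C\sqrt N$;
\item $\sum_t\omega_t(s)^j$ does not depend on $s$ for $1\le j\le k$;
\item for each $s$, at least $cN$ weights share a common value, which is at least $c/\sqrt N$;
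\item for $s\in\{0,1\}$, the number of nonzero weights is $r_s=(M_0(\nu_s)+o(1))N$, and the ratio of any two of them is at most a constant $\kappa''<\kappa$.
\end{enumerate}
\end{lemma}
Let $\bx_t\sim\mathcal{CN}(\bs0,\bI_n)$ be independent of each other and of the sketching vectors, and define the random covariance matrices
\begin{equation}\label{prior}
\bSigma_s=\sum_t\omega_t(s)\,\bx_t\bx_t^H,\qquad 0\le s\le1 .
\end{equation}
We use the notation
$$ d=m/n,\qquad L=2\lceil\log n\rceil,\qquad \tau=n^{-3},\qquad \bA_i=\bW_i/n, $$
and assume in Lemmas~\ref{lem:regular}--\ref{lem:expand} that $n$ is large and
\begin{equation}\label{regime}
d\ge1,\qquad N\le n,\qquad d/N\ll L^{-16}.
\end{equation}
A {\em word} of length $|w|=j$ is a sequence $w=(i_1,\ldots,i_j)$ of sensor indices. It is {\em constant} if its letters are all equal, and {\em mixed} otherwise. We put $\bA_w=\bA_{i_1}\cdots\bA_{i_j}$ and $\partial_w=\partial_{i_1}\cdots\partial_{i_j}$. The next lemma, proved in Appendix~\ref{app:regular}, collects what we need from the sketching vectors.
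\begin{lemma}\label{lem:regular}
For each $\varepsilon>0$ there is $C$ such that the following hold with probability at least $1-\varepsilon$:
\begin{enumerate}[(a)]
\item $\|\ba_i\|^2,\|\bb_i\|^2\le2n$ and $\|\bA_i\|\le2$ for all $i$, $\|\sum_i(\ba_i\ba_i^H+\bb_i\bb_i^H)\|\le Cm$, and $\|\sum_i\bA_i^2\|\le Cd$;
\item $\|\bv\|^2\le\|\sum_iv_i\bA_i\|_\F^2\le3\|\bv\|^2$ for all $\bv\in\mathbb{R}^m$;
\item $\sum_{|w|=j,\ w\ \mathrm{mixed}}|\Tr\bA_w|^2\le(Cj^2d)^j$ for $2\le j\le L$;
\item $\sum_i(\Tr\bA_i^j)^2\le C^jd$ for odd $j$.
\end{enumerate}
\end{lemma}
Now fix sketching vectors with these properties, a value of $s$, and an arbitrary test $F:\{\pm1\}^m\to[-1,1]$. Let $\bY\in\mathbb{R}^m$ have the entries $Y_i=\Tr(\bA_i\bSigma_s)$, and let
$$ f(\bs y)=\E_{\bs g}\,F\big(\sign(\bs y+\tau\bs g)\big),\qquad \bs g\sim\mathcal{N}(\bs0,\bI_m). $$
The noise $\tau\bs g$ makes $f$ smooth, and is so small that it is unlikely to change any bit. In the next two lemmas the expectations are over the $\bx_t$, and the constants do not depend on $F$ or $s$.

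The first lemma, proved in Appendix~\ref{app:smooth}, says that averaging over $\bY$ smooths the test about as well as Gaussian noise of unit variance would. Although $\nabla^jf$ has $m^j$ entries, the bound does not involve $m$.
\begin{lemma}\label{lem:smooth}
For $1\le j\le2L$, every $t$, and every value of $\bx_t$,
$$ \big\|\E[\nabla^jf(\bY)\,|\,\bx_t]\big\|_\F\le(Cj)^{j/2}\le L^j . $$
The same bound holds without the conditioning.
\end{lemma}
The derivative of $\E f(\bY)$ along the path is a sum over words, in which the lengths $j\le k$ cancel by Lemma~\ref{lem:path}(b). Lemmas~\ref{lem:regular} and \ref{lem:smooth} control the mixed words and the constant words of odd length. Constant words of even length describe the magnitudes of the individual $Y_i$. To control them we use the identity
\begin{equation}\label{signid}
(y_i+\tau^2\partial_i)\,\partial_if=0,
\end{equation}
which expresses that the test depends only on signs. Appendix~\ref{app:expand} carries this out, with the following result.
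\begin{lemma}\label{lem:expand}
At every $s$ where the weights are differentiable,
$$ \left|\frac{d}{ds}\E f(\bY)\right|\le C\left(\frac{m}{nN^{1-2/(k+1)}}\right)^{(k+1)/2}+CL^8\sqrt{\frac dN}+\frac1n . $$
\end{lemma}
Integrating along the path gives the converse.
\begin{theorem}\label{thm:tv}
Suppose that $(\log n)^{8k+8}\le N\ll n$ and $m\ll nN^{1-2/(k+1)}$. For $s\in\{0,1\}$, the matrix $\bSigma_s$ has rank $r_s$ and satisfies $\kappa(\bSigma_s)\le\kappa$ with probability tending to one. The total variation distance between the laws of $(\ba_i,\bb_i,z_i)_{i\le m}$ under $\bSigma_0$ and under $\bSigma_1$ tends to zero.
\end{theorem}
\begin{proof}
Since $r_s\ll n$, the singular values of the Gaussian matrix whose columns are the $\bx_t$ of nonzero weight are $(1+o(1))\sqrt n$ with probability tending to one. The first claim follows from Lemma~\ref{lem:path}(d).

Adding sensors and removing the flips cannot decrease the total variation distance, so assume $m\ge n$ and $p=0$. Then \eqref{regime} holds, because $d/N\ll N^{-2/(k+1)}\le(\log n)^{-16}$. The bound of Lemma~\ref{lem:expand} therefore tends to zero, uniformly in $F$, in $s$, and over the event of Lemma~\ref{lem:regular}. Integrating over $s$ shows that the two joint laws of the sketching vectors and $\sign(\bY+\tau\bs g)$ are at distance at most $\varepsilon+o(1)$, where $\varepsilon$ is arbitrary.

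It remains to remove $\tau\bs g$. Condition on $\bSigma_s$, and let the sketching vectors be random. By \eqref{laplace} below, $Y_i$ has a density bounded by $n/(2\|\bSigma_s\|)$. By Lemma~\ref{lem:path}(c), $\|\bSigma_s\|\ge cn/\sqrt N$ with probability tending to one. Hence the noise changes some sign with probability at most $o(1)+Cm\tau\sqrt N=o(1)$.
\end{proof}

\subsection{The optimal approximation factor}
Below the first step the bits can look like fair coins, as shown in Appendix~\ref{app:easy}.
\begin{prop}\label{prop:coins}
Let $r$ be fixed, let $m\ll n$, and let $\bSigma$ be the projection onto a uniformly random $r$-dimensional subspace. Then the law of the data is at total variation distance $o(1)$ from the law in which the $z_i$ are independent fair signs, independent of the sketching vectors.
\end{prop}
We can now state the main theorem.
\begin{theorem}\label{thm:main}
Fix $\kappa>1$, $p\in[0,1/2)$ and $k\ge2$, and let $(\log n)^{8k+9}\le R\le n$.
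\begin{enumerate}[(a)]
\item If $m\gg nR^{1-2/k}$, every factor $\gamma>\gamma_k(\kappa)$ is achievable.
\item If $m\ll nR^{1-2/(k+1)}$, no factor $\gamma<\gamma_k(\kappa)$ is achievable.
\item If $m\ll n$, no constant factor is achievable.
\end{enumerate}
In (b) and (c), the worst-case success probability of every estimator is at most $1/2+o(1)$.
\end{theorem}
\begin{proof}
Part (a) is Theorem~\ref{thm:upper}. For (b), take $\nu_0,\nu_1$ from Proposition~\ref{prop:gamma}(b). Let $N/R\to0$ so slowly that $N\ge R/\log n$ and $m\ll nN^{1-2/(k+1)}$. By Theorem~\ref{thm:tv}, both $\bSigma_0$ and $\bSigma_1$ lie in $\cS(R,\kappa)$ with probability tending to one. For large $n$ we have $r_1>\gamma^2r_0$, so the intervals $[r_s/\gamma,\gamma r_s]$, $s=0,1$, are disjoint. The two success probabilities of any estimator thus add up to at most $1+o(1)$. For (c), argue in the same way with Proposition~\ref{prop:coins} and the ranks $1$ and $\lfloor\gamma^2\rfloor+1$.
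\end{proof}

Put $\gamma_1=\infty$. The theorem says that the number of bits needed for any factor in $(\gamma_k,\gamma_{k-1})$ is of order $nR^{1-2/k}$. Table~\ref{tab} shows the first steps.

\begin{table}[ht]
\caption{The optimal factor for $\kappa=9$, from Theorem~\ref{thm:main} and Proposition~\ref{prop:gamma}(c).}\label{tab}
\centering
\begin{tabular}{c|cccccc}
$m/n$ between & $0$, $1$ & $1$, $R^{1/3}$ & $R^{1/3}$, $R^{1/2}$ & $R^{1/2}$, $R^{3/5}$ & $R^{3/5}$, $R^{2/3}$ & $R^{2/3}$, $R^{5/7}$\\ \hline
factor & $\infty$ & $5/3$ & $\gamma_3\in[9/7,5/3)$ & $17/15$ & $\gamma_5\in[33/31,17/15)$ & $65/63$
\end{tabular}
\end{table}

\textbf{Remark:} Quantization is essential to the lower bound. By \eqref{laplace}, the law of $\Tr(\bW_i\bSigma)$ does not depend on $n$, and its cumulant of order $2j$ is $\frac{(2j)!}{j}\Tr(\bSigma^{2j})$. A number of unquantized measurements that is polynomial in $R$ therefore gives any fixed number of moments of $\bSigma^2$, and with them the rank within any fixed factor above one. When $R=n^{o(1)}$ this number is much smaller than $n$, so Theorem~\ref{thm:main}(b) is false for unquantized measurements.

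\section{Conclusions}\label{sec:concl}
One-bit energy comparisons reveal the spectrum of a low-rank covariance matrix one moment at a time, long before they reveal its principal subspace. We have located these transitions and found the best accuracy of rank estimation between them. The behavior at the transitions remains open, as does the lower bound for ranks below a power of $\log n$. It would also be interesting to treat sensors that average few samples, and sketching vectors that are correlated or chosen adaptively, none of which our lower bound covers.

\appendices
\section{Supporting Lemmas}
\begin{lemma}[matrix Chernoff inequality, \cite{tropp}]\label{chernoff}
Let $\bGamma$ be a sum of independent $m\times m$ PSD matrices of norm at most $b$, and let $\mu_-,\mu_+$ be the smallest and largest eigenvalues of $\E\bGamma$. For $0<\delta<1$, all eigenvalues of $\bGamma$ lie in $[(1-\delta)\mu_-,(1+\delta)\mu_+]$ with probability at least $1-2m\exp(-\delta^2\mu_-/(3b))$.
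\end{lemma}
\begin{lemma}[independent columns, a special case of {\cite[Theorem 3.3]{alpt}}]\label{columns}
Let $\bs X_1,\ldots,\bs X_m\in\mathbb{R}^D$ be independent and isotropic, with one-dimensional marginals of uniformly bounded sub-exponential norm. Suppose that $m\to\infty$, $m/D\to0$, and $\max_i|\|\bs X_i\|^2/D-1|\to0$ in probability. Then $\|[\bs X_i^T\bs X_j/D]_{i,j}-\bI_m\|\to0$ in probability.
\end{lemma}
\begin{lemma}[Gaussian divergence, {\cite[Section 1.3]{nualart}}]\label{divergence}
Let $\bxi$ be a standard real Gaussian vector, let $\bu(\bxi)$ be a bounded Lipschitz vector field with Jacobian $D\bu$, and put $S=\bxi^T\bu-\mathrm{div}\,\bu$. Then $\E[\bu^T\nabla G]=\E[GS]$ for every bounded smooth $G$ whose gradient grows polynomially, and $\E S^2\le\E\|\bu\|^2+\E\|D\bu\|_\F^2$.
\end{lemma}
\begin{lemma}\label{multilinear}
Let $\bs e_1,\ldots,\bs e_j$ be independent random vectors with $\E[\bs e_l\bs e_l^H]\preceq\sigma^2\bI$. A multilinear form $T$ with coefficient tensor $\bs T$ satisfies $\E|T(\bs e_1,\ldots,\bs e_j)|^2\le\sigma^{2j}\|\bs T\|_\F^2$.
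\end{lemma}
\begin{proof}
The second moment matrix of $\bs e_1\otimes\cdots\otimes\bs e_j$ is the Kronecker product of those of the factors.
\end{proof}

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}
\begin{proof}
(a) Consider a sequence of pairs in $\cM_\kappa$ with $M_j(\nu_1)/M_j(\nu_0)\to1$ for $1\le j\le k$. Rescale the axis and the mass of each pair so that $M_1(\nu_0)=M_2(\nu_0)=1$. The ratio $M_2/M_1$ of a measure lies in the convex hull of its support. Hence all supports eventually lie in $[1/(2\kappa),2\kappa]$, and the masses are bounded above and away from zero. A subsequence converges weakly to a pair that is admissible in \eqref{gamma}, and the masses converge too. This proves (a) by contradiction. It also shows that the supremum in \eqref{gamma} is finite and attained.

(b) Take an extremal pair. By Carath\'eodory's theorem, each measure can be replaced by a finitely supported one on the same interval with the same $M_0,\ldots,M_k$. For $h>0$, move every atom from $x$ to $x+h$ and multiply its mass by $x/(x+h)$. The new $j$th moment is $\int x(x+h)^{j-1}d\nu$, so the first $k$ moments still agree. Both measures now lie in $\cM_{\kappa'}$ for some $\kappa'<\kappa$, and their masses tend to the original ones as $h\to0$.

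(c) Let $P(x)=T_k\big(\frac{\kappa+1-2x}{\kappa-1}\big)$, where $T_k$ is the Chebyshev polynomial. Then $P(0)=(\rho^k+\rho^{-k})/2$, and there are points $1=x_0<\cdots<x_k=\kappa$ with $P(x_l)=(-1)^l$. Lagrange interpolation gives $Q(0)=\sum_l(-1)^lc_lQ(x_l)$ for all polynomials $Q$ of degree at most $k$, where $c_l=\prod_{j\ne l}x_j/|x_j-x_l|$. Let $\nu_1$ put mass $c_l$ at $x_l$ for even $l$, and let $\nu_0$ do so for odd $l$. Taking $Q=x^j$ shows that the pair is admissible. Taking $Q=1$ and $Q=P$ shows that the masses have difference $1$ and sum $P(0)$. Therefore
$$ \gamma_k^2\ge\frac{P(0)+1}{P(0)-1}=\left(\frac{1+\rho^k}{1-\rho^k}\right)^2 . $$
Let $k$ be even, so that $P\ge-1$ on the whole real line. Rescale an admissible pair so that $\nu_1$ is supported on $[1,\kappa]$. Since $P(0)-P$ has no constant term,
$$ (P(0)-1)M_0(\nu_1)\le\int(P(0)-P)\,d\nu_1=\int(P(0)-P)\,d\nu_0\le(P(0)+1)M_0(\nu_0). $$
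This proves the formula for even $k$. It also shows that an extremal pair is supported on $\{x_0,\ldots,x_k\}$. Two measures on these $k+1$ positive points with the same $M_1,\ldots,M_{k+1}$ are equal, by the Vandermonde determinant. As $\gamma_{k+1}$ is attained, it follows that $\gamma_{k+1}<\gamma_k$. Finally, $\gamma_{k+1}\ge(1+\rho^{k+1})/(1-\rho^{k+1})>\gamma_{k+2}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:J}}\label{app:J}
\begin{proof}
We drop the sensor index. By unitary invariance we may take $\bSigma$ diagonal, so that
\begin{equation}\label{laplace}
X:=\Tr(\bW\bSigma)=\sum_{\alpha=1}^r\lambda_\alpha V_\alpha ,
\end{equation}
where the diagonal entries $V_\alpha$ of $\bW$ are independent with the Laplace density $e^{-|v|}/2$. Conjugation by a diagonal unitary matrix preserves $X$ and the law of $\bW$. Hence $\bJ$ is diagonal, with entries $\mu_\alpha=(1-2p)\E[V_\alpha\sign X]$, which vanish for $\alpha>r$.

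The characteristic function of $X$ is $\phi(t)=\prod_\alpha(1+t^2\lambda_\alpha^2)^{-1}$. Differentiating $\E|X|=\frac2\pi\int_0^\infty(1-\phi(t))t^{-2}dt$ with respect to $\lambda_\alpha$ gives
$$ \mu_\alpha=(1-2p)\,\frac{4\lambda_\alpha}\pi\int_0^\infty\frac{\phi(t)}{1+t^2\lambda_\alpha^2}\,dt,\qquad\alpha\le r. $$
Thus $\mu_\alpha>0$, and $\mu_\alpha/\mu_\beta\le\lambda_\alpha/\lambda_\beta$ whenever $\lambda_\alpha\ge\lambda_\beta$. Let $X'$ be obtained from $X$ by exchanging $\lambda_\alpha$ and $\lambda_\beta$. Then $\E[X'\sign X]\le\E|X'|=\E|X|$, which reads $(\lambda_\alpha-\lambda_\beta)(\mu_\alpha-\mu_\beta)\ge0$. So the $\mu_\alpha$ are ordered like the $\lambda_\alpha$, and $\kappa(\bJ)\le\kappa(\bSigma)$.

We have $\E X^2=2\|\bSigma\|_\F^2$ and $\E X^4\le6(\E X^2)^2$. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\|\bSigma\|_\F/\sqrt3$. The lower bound on $\|\bJ\|_\F$ follows from $\Tr(\bJ\bSigma)=(1-2p)\E|X|$. For the upper bound, $\|\bJ\|_\F^2\le\E|\Tr(\bW\bJ)|\le\sqrt2\|\bJ\|_\F$.
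\end{proof}

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
\begin{proof}
Write $\bJ^{(l)}=\bJ+\bE_l$ and $\mu=\|\bJ\|$. For every complex matrix $\bB$ we have $\E|\Tr(\bW_i\bB)|^2=2\|\bB\|_\F^2$, and so $\E|\Tr(\bE_l\bB)|^2\le2\|\bB\|_\F^2/m'$. The difference $\Tr(\bJ^{(1)}\cdots\bJ^{(j)})-\Tr(\bJ^j)$ is a sum of $2^j-1$ terms of the form
$$ \Tr\big(\bE_{l_1}\bJ^{g_1}\cdots\bE_{l_h}\bJ^{g_h}\big),\qquad h\ge1,\quad g_1+\cdots+g_h=j-h, $$
with distinct indices $l_1,\ldots,l_h$. Such a term is multilinear in the $\bE_l$, and its squared coefficients add up to $\prod_i\|\bJ^{g_i}\|_\F^2\le n^h\mu^{2(j-h)}$. By Lemma~\ref{multilinear}, its second moment is at most $(2n/m')^h\mu^{2(j-h)}$.

Lemma~\ref{lem:J} gives $\Tr(\bJ^j)\ge r(\mu/\kappa)^j$ and $\mu^2\ge(1-2p)^2/(3r)$. The second moment divided by $(\Tr(\bJ^j))^2$ is therefore at most
$$ \frac{\kappa^{2j}}{r^2}\left(\frac{6nr}{(1-2p)^2m'}\right)^h=\kappa^{2j}\left(\frac{6nr^{1-2/h}}{(1-2p)^2m'}\right)^h\le C\eta^h\le C\eta, $$
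since $r^{1-2/h}\le R^{1-2/k}$ for $1\le h\le k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
\begin{proof}
Let $H(u)=\min\{1,\max\{0,u\}\}$. For each atom $x$ of $\nu_1$, put $N_x=\lfloor N\nu_1(\{x\})\rfloor$ and introduce the weights $xH(sN_x-t+1)$, $1\le t\le N_x$. They rise from $0$ to $x$ one at a time. Do the same for $\nu_0$, with $1-s$ in place of $s$. For $j\le k$ the two measures have a common moment $M_j$, so the $j$th powers of these weights add up to $NM_j+e_j(s)$, where $|e_j|\le C$ and $|\dot e_j|\le CN$.

We cancel the errors $e_j$ with a few more weights. The number $M_2/M_1$ lies in the convex hull of each support. Since $\kappa'<\kappa$, we can fix distinct positive numbers $c_1,\ldots,c_k$ near it such that either support, with these numbers added, has ratio of extremes below $\kappa$. The map $(c_l)_l\mapsto(\sum_lc_l^j)_{j\le k}$ has an invertible Jacobian at this point, by the Vandermonde determinant. Let $q=\lceil\sqrt N\rceil$. For large $N$, the inverse function theorem gives functions $c_l(s)$ with
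$$ \sum_lc_l(s)^j=\sum_lc_l^j-\frac{e_j(s)}q\quad(1\le j\le k),\qquad|c_l(s)-c_l|\le\frac Cq,\qquad|\dot c_l(s)|\le\frac{CN}q . $$
Add $q$ copies of each $c_l(s)$, and divide all weights by $\sqrt N$. Properties (a), (b) and (d) follow. For (c), use the weights attached to one atom of $\nu_0$ if $s\le1/2$, and to one atom of $\nu_1$ otherwise.
\end{proof}

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
\begin{proof}
By \eqref{regime}, $n\le m\ll n^2$. The bounds in (a) on the sketching vectors are the usual tail bounds for $\chi^2$ variables and for the norm of an $n\times2m$ Gaussian matrix. They imply $\|\bA_i\|\le2$ and $\bW_i^2\preceq2(\ba_i\ba_i^H)^2+2(\bb_i\bb_i^H)^2\preceq4n(\ba_i\ba_i^H+\bb_i\bb_i^H)$, which gives the rest of (a).

For (b), regard $\bW_i/\sqrt2$ as a vector in the real space of Hermitian matrices, of dimension $n^2$. The representation \eqref{laplace} holds for every Hermitian $\bB$ in place of $\bSigma$. It shows that this vector is isotropic, and that $\E e^{t\Tr(\bW_i\bB)}\le(1-t^2)^{-1}$ when $\|\bB\|_\F=1$ and $|t|<1$. Moreover, $\|\bW_i\|_\F^2=\|\ba_i\|^4+\|\bb_i\|^4-2|\ba_i^H\bb_i|^2=(2+o(1))n^2$ for all $i$, with probability tending to one. Lemma~\ref{columns} now gives (b).

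For (c), let $w$ be a word of length $j$ with $v\ge2$ distinct letters. Read cyclically, it changes letter at least $v$ times. The trace $\Tr\bA_w$ is a signed sum of $2^j$ products of $j$ inner products of sketching vectors, each divided by $n$. In the norm $(\E|\cdot|^{2j})^{1/(2j)}$, a factor at a change of letter is at most $C\sqrt{j/n}$, and any other factor is at most $C$. H\"older's inequality gives $\E|\Tr\bA_w|^2\le(Cj)^jn^{-v}$. There are at most $m^vj^j$ such words, so the sum in (c) has expectation at most $(Cj^2d)^j$. Apply Markov's inequality with failure probability $\varepsilon2^{-j}$ for each $j\ge2$.

For (d), the matrix $\bA_i$ has one positive and one negative eigenvalue, both in $[-2,2]$. Thus $|\Tr\bA_i^j|\le j2^{j-1}|\Tr\bA_i|$ for odd $j$. Since $\E\sum_i(\Tr\bA_i)^2=2d$, Markov's inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
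\begin{proof}
By Lemma~\ref{lem:path}(c), there are $j$ disjoint groups of $q\ge cN/j$ indices, none equal to $t$, all with the same weight $\omega\ge c/\sqrt N$. For a group $\mathcal{G}$, let $\bZ\in\mathbb{R}^m$ have the entries $Z_i=q^{-1/2}\sum_{t'\in\mathcal{G}}\bx_{t'}^H\bA_i\bx_{t'}$. Then
\begin{equation}\label{split}
\bY=\bY^{(0)}+\omega\sqrt q\,\big(\bZ^{(1)}+\cdots+\bZ^{(j)}\big),\qquad\omega\sqrt q\ge c/\sqrt j,
\end{equation}
where the summands are independent and only $\bY^{(0)}$ involves $\bx_t$. We will let each group absorb one derivative.

Consider one group. Write $Z_i=\frac12\bxi^T\bQ_i\bxi$, where $\bxi\in\mathbb{R}^{2nq}$ is standard Gaussian and $\bQ_i$ is block diagonal with $q$ copies of the real symmetric form of $\bA_i/\sqrt q$. For $\bv\in\mathbb{R}^m$ put $\bQ(\bv)=\sum_iv_i\bQ_i$ and $\bA(\bv)=\sum_iv_i\bA_i$. Lemma~\ref{lem:regular} and \eqref{regime} give
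\begin{equation}\label{Qbounds}
2\|\bv\|^2\le\|\bQ(\bv)\|_\F^2\le6\|\bv\|^2,\qquad\Big\|\sum_i\bQ_i^2\Big\|\le\frac{Cd}q\le1 .
\end{equation}
The gradients of the $Z_i$ are the columns of $\bB=[\bQ_1\bxi,\ldots,\bQ_m\bxi]$. Let $\bGamma=\bB^T\bB$.

{\em Step 1: $\bGamma$ is well conditioned.} We have $2\bI\preceq\E\bGamma\preceq6\bI$, and $\bGamma$ is a sum of independent PSD matrices $\bGamma_{t'}$ with $\bv^T\bGamma_{t'}\bv=\frac2q\|\bA(\bv)\bx_{t'}\|^2$. With probability at least $1-2me^{-L^3/2}$, all the numbers $|\ba_i^H\bx_{t'}|^2$ and $|\bb_i^H\bx_{t'}|^2$ are at most $nL^3$. On this event, Lemma~\ref{lem:regular}(a) gives
$$ \|\bA(\bv)\bx_{t'}\|^2=\frac1{n^2}\Big\|\sum_iv_i\big(\ba_i\,\ba_i^H\bx_{t'}-\bb_i\,\bb_i^H\bx_{t'}\big)\Big\|^2\le CL^3d\,\|\bv\|^2, $$
so that $\|\bGamma_{t'}\|\le CL^4d/N\le L^{-3}$. Setting each $\bGamma_{t'}$ to zero outside its event changes $\E\bGamma$ by $o(1)$ in norm, because $\|\bGamma_{t'}\|\le6\|\bx_{t'}\|^2/q$ always. Lemma~\ref{chernoff}, applied to the truncated matrices, shows that the singular values of $\bB$ lie in $[1,3]$ with probability at least $1-e^{-cL^3}$.

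Fix a Lipschitz function $\psi$ with values in $[0,1]$ that equals one on $[1,3]$ and vanishes outside $[1/2,4]$. Let $\chi=\psi(\sigma_{\min}(\bB))\,\psi(\sigma_{\max}(\bB))$. Then $\PP[\chi\ne1]\le e^{-cL^3}$. The matrix $\bB$ is linear in $\bxi$ with $\|\bB\|\le\sqrt6\|\bxi\|$, so $\chi$ is a $C$-Lipschitz function of $\bxi$.

{\em Step 2: one derivative.} For $\bv\in\mathbb{R}^m$ put $\bh=\bGamma^{-1}\bv$ and $\bu=\chi\bB\bh$, with $\bu=\bs0$ where $\chi=0$. Then $\bB^T\bu=\chi\bv$ and $\|\bu\|\le2\|\bv\|$. Differentiating the equations $v_i=\bxi^T\bQ_i\bQ(\bh)\bxi$ gives $D\bh=-\bGamma^{-1}\bs K$, where the $i$th row of $\bs K$ is the transpose of $\bQ_i\bQ(\bh)\bxi+\bQ(\bh)\bQ_i\bxi$. On the support of $\chi$, the relation $\bQ(\bh)\bxi=\bB\bh$ and \eqref{Qbounds} yield
$$ \|\bs K\|_\F^2\le2\Big\|\sum_i\bQ_i^2\Big\|\,\|\bB\bh\|^2+2\|\bQ(\bh)\|_\F^2\|\bB\|^2\le C\|\bv\|^2 . $$
Hence $D\bu=\bB\bh(\nabla\chi)^T+\chi\big(\bQ(\bh)-\bB\bGamma^{-1}\bs K\big)$ has Frobenius norm at most $C\|\bv\|$ almost everywhere. Since $\bu$ is linear in $\bv$, we can write $\bxi^T\bu-\mathrm{div}\,\bu=\bv^T\bS$ for a random vector $\bS$. Lemma~\ref{divergence} gives
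\begin{equation}\label{score}
\E[\chi\,\nabla G(\bZ)]=\E[G(\bZ)\,\bS],\qquad\E[\bS\bS^T]\preceq C\bI,
\end{equation}
for every smooth $G$ on $\mathbb{R}^m$ that is bounded together with its gradient.

{\em Step 3: $j$ derivatives.} Apply \eqref{score} once in each group of \eqref{split}. This gives
$$ \E\big[\chi_1\cdots\chi_j\nabla^jf(\bY)\,\big|\,\bx_t\big]=(\omega\sqrt q)^{-j}\,\E\big[f(\bY)\,\bS_1\otimes\cdots\otimes\bS_j\,\big|\,\bx_t\big]. $$
Pair the right side with a tensor of unit norm, and use $|f|\le1$ and Lemma~\ref{multilinear}. Its norm is seen to be at most $(Cj)^{j/2}$.

Finally, $f$ is a Gaussian convolution of a function bounded by one, so each of its partial derivatives of order $j$ is at most $\tau^{-j}\sqrt{j!}$ in absolute value. Thus $\|\nabla^jf\|_\F\le(mj/\tau^2)^{j/2}\le e^{CL^2}$ everywhere, and removing the factors $\chi_l$ costs at most $je^{-cL^3+CL^2}\le1$. The unconditional bound follows by averaging.
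\end{proof}

\section{Proof of Lemma~\ref{lem:expand}}\label{app:expand}
\begin{proof}
All derivatives of $f$ are evaluated at $\bY$. For even $l$ define
$$ D_l=\sum_{i=1}^m\big|\E\,\partial_i^lf\big| . $$

{\em Step 1: an expansion in words.} A standard complex Gaussian variable $x$ satisfies $\E[\bar xG]=\E[\partial G/\partial x]$. For a fixed matrix $\bB$ and a smooth $G$ that is bounded together with its derivatives, this gives
$$ \E\big[\bx_t^H\bB\bx_t\,G(\bY)\big]=\Tr(\bB)\,\E G(\bY)+\omega_t\sum_i\E\big[\bx_t^H\bA_i\bB\bx_t\,\partial_iG(\bY)\big]. $$
Let $\theta_t$ be real numbers with $\sum_t|\theta_t|\le C\sqrt N$, let $\sigma_i\in\{\pm1\}$, and let $l$ be even with $0\le l\le L-2$. Write $w^*$ for the last letter of $w$. Applying the identity $L$ times, we obtain
\begin{equation}\label{expansion}
\sum_{t,i}\theta_t\sigma_i\,\E\big[\bx_t^H\bA_i\bx_t\,\partial_i^{l+1}f\big]=\sum_{j=1}^L\Big(\sum_t\theta_t\omega_t^{j-1}\Big)\sum_{|w|=j}\sigma_{w^*}\Tr(\bA_w)\,\E\big[\partial_w\partial_{w^*}^lf\big]+\mathcal{R},
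\end{equation}
where
$$ \mathcal{R}=\sum_t\theta_t\omega_t^L\sum_{|w|=L+1}\sigma_{w^*}\E\big[\bx_t^H\bA_w\bx_t\,\partial_w\partial_{w^*}^lf\big]. $$
By Lemma~\ref{lem:path}(a),
\begin{equation}\label{coeff}
\Big|\sum_t\theta_t\omega_t^{j-1}\Big|\le C^jN^{1-j/2}.
\end{equation}
Distinct words of length $j$ give distinct entries $\partial_w\partial_{w^*}^lf$ of the tensor $\nabla^{j+l}f$. We split the sum over $|w|=j$ in \eqref{expansion} by the type of the word. Lemmas~\ref{lem:regular} and \ref{lem:smooth} and the Cauchy--Schwarz inequality bound the absolute values of the parts as follows:
\begin{equation}\label{three}
\begin{array}{ll}
\mbox{mixed words:}&(Cj^2d)^{j/2}\,(C(j+l))^{(j+l)/2},\\[2pt]
\mbox{constant words, $j$ odd:}&C^j\sqrt d\,L^{j+l},\\[2pt]
\mbox{constant words, $j$ even:}&2^{j+1}D_{j+l}.
\end{array}
\end{equation}

For the remainder, $\E|\bx_t^H\bA_w\bx_t|^2=|\Tr\bA_w|^2+\|\bA_w\|_\F^2\le2n\|\bA_w\|_\F^2$. Summing over one letter at a time gives $\sum_{|w|=L+1}\|\bA_w\|_\F^2\le n\|\sum_i\bA_i^2\|^{L+1}\le n(Cd)^{L+1}$. Conditioning on $\bx_t$ and using Lemma~\ref{lem:smooth}, we get
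\begin{equation}\label{rem}
|\mathcal{R}|\le L^l\,nN\left(\frac{CL^2d}N\right)^{(L+1)/2}\le\frac{L^l}n ,
\end{equation}
because $L^2d/N\to0$ and $L\ge2\log n$.

{\em Step 2: constant words of even length.} We claim that
\begin{equation}\label{Dbound}
D_l\le CL^{2l}\sqrt{Nd}\qquad\mbox{for even }2\le l\le L .
\end{equation}
As a function of $y_i$, the test $f$ is affine in $\Phi(y_i/\tau)$, where $\Phi$ is the Gaussian distribution function. This proves \eqref{signid}. Differentiating \eqref{signid} $l$ more times gives
$$ y_i\,\partial_i^{l+1}f=-l\,\partial_i^lf-\tau^2\partial_i^{l+2}f . $$
Use \eqref{expansion} with $\theta_t=\omega_t$ and with $\sigma_i$ the sign of $\E\,\partial_i^{l+2}f$. Its left side is $\sum_i\sigma_i\E[Y_i\,\partial_i^{l+1}f]$, which is at most $lD_l$ by the last display. On the right side, the constant words of length two contribute
$$ \Big(\sum_t\omega_t^2\Big)\sum_i\Tr(\bA_i^2)\,\big|\E\,\partial_i^{l+2}f\big|\ge cD_{l+2}, $$
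by Lemmas~\ref{lem:path}(c) and \ref{lem:regular}(b). We bound the other terms by \eqref{coeff}--\eqref{rem}, and sum geometric series using \eqref{regime}. The mixed words contribute at most $L^l\sum_{j\ge2}N(CL^4d/N)^{j/2}\le CL^{l+4}d$. The constant words of odd length contribute at most $CL^{l+1}\sqrt{Nd}$. Since $1\le d\le\sqrt{Nd}$, we conclude that
\begin{equation}\label{recursion}
cD_{l+2}\le lD_l+\sum_{4\le j\le L,\ j\ \mathrm{even}}C^jN^{1-j/2}D_{l+j}+CL^{l+4}\sqrt{Nd}.
\end{equation}
Let $\Delta$ be the maximum of $D_l/L^{2l}$ over even $2\le l\le L$. For $L<l\le2L$, Lemma~\ref{lem:smooth} gives $D_l\le\sqrt m\,L^l\le L^{2l}$. Hence $D_l\le(\Delta+1)L^{2l}$ for all even $2\le l\le2L$. Divide \eqref{recursion} by $L^{2l+4}$, note that $lD_l=0$ when $l=0$, and maximize over even $0\le l\le L-2$:
$$ c\Delta\le(\Delta+1)\Big(L^{-3}+C\sum_{h\ge1}(CL^4/N)^h\Big)+C\sqrt{Nd}. $$
The factor multiplying $\Delta+1$ tends to zero, which proves \eqref{Dbound}.

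{\em Step 3: the derivative along the path.} Use \eqref{expansion} with $\theta_t=\dot\omega_t$, $\sigma_i=1$ and $l=0$. Its left side is $\frac d{ds}\E f(\bY)$, and the terms with $j\le k$ vanish by Lemma~\ref{lem:path}(b). The mixed words contribute at most
$$ \sum_{j=k+1}^LN\left(\frac{Cj^3d}N\right)^{j/2}\le CN\left(\frac dN\right)^{(k+1)/2}=C\left(\frac m{nN^{1-2/(k+1)}}\right)^{(k+1)/2}, $$
since the ratio of consecutive terms is at most $CL^{3/2}\sqrt{d/N}=o(1)$. As $k\ge2$, only constant words of length $j\ge3$ remain. Those of odd length contribute at most $\sum_{j\ge3}C^jN^{1-j/2}L^j\sqrt d\le CL^3\sqrt{d/N}$. By \eqref{Dbound}, those of even length contribute at most $\sum_{j\ge4}C^jN^{1-j/2}L^{2j}\sqrt{Nd}\le CL^8\sqrt{d/N}$. The remainder is at most $1/n$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:subspace} and \ref{prop:coins}}\label{app:easy}
\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
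Condition on the sketching vectors and on any randomness of the estimator. Then $\widehat\bU$ belongs to a list of $2^m$ matrices that is independent of $\bU$. For a fixed member $\bs V$, the function $\|\bs V^H\bU\|_\F$ is $1$-Lipschitz in $\bU$ and has mean square $r^2/n$. By concentration on the unitary group \cite[Theorem 5.17]{meckes}, it exceeds $r/\sqrt n+u$ with probability at most $e^{-cnu^2}$. A union bound shows that the maximum over the list has mean square at most $C(r^2+m)/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coins}]
We may take $p=0$. Write $\bSigma=\bU\bU^H$ and $\varphi_\bU=\sign(\|\bU^H\ba\|^2-\|\bU^H\bb\|^2)$. The likelihood ratio with respect to fair signs has second moment $\E(1+\E_{\ba,\bb}[\varphi_\bU\varphi_{\bU'}])^m$, where $\bU'$ is an independent copy of $\bU$. The function $\varphi_\bU$ has mean zero and is even in $(\bU^H\ba,\bU^H\bb)$, so its Hermite expansion starts in degree two. The cross-covariance of the Gaussian arguments of $\varphi_\bU$ and $\varphi_{\bU'}$ has norm $\|\bU^H\bU'\|$. Hence $|\E_{\ba,\bb}[\varphi_\bU\varphi_{\bU'}]|\le\|\bU^H\bU'\|^2\le\|\bU^H\bU'\|_\F^2$. By Jensen's inequality over the $r^2$ entries, the second moment is at most
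$$ \E\exp\big(mr^2|\bu^H\bu'|^2\big)\le(1-mr^2/n)^{-1}\to1 . $$
Here $\bu,\bu'$ are independent uniform unit vectors, and we used $\E|\bu^H\bu'|^{2j}\le j!/n^j$. Thus the $\chi^2$ divergence tends to zero, and so does the total variation distance.
\end{proof}

\end{document}
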